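# Causal discovery in categorical blocks with non-Gumbel noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed additive noise models generate a categorical variable as the argmax of noisy utilities, and they allow noise other than the Gumbel noise of logistic regression. We ask whether non-Gumbel noise reveals causal directions among categorical variables, as non-Gaussian noise does in linear models. It does, provided that upstream variables shift the utilities additively and with enough variation. The noise laws, the shifts and the effects of the categorical variables on each other may all be unknown. For independent noise on at least three levels, exactly two families permit a backward model: the Gumbel family, and a family in which one level carries the negative logarithm of a semi-Mittag-Leffler variable. We also determine the equivalence class of every graph, without faithfulness or genericity assumptions, and give an algorithm that needs only finitely many contexts.

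## 1 INTRODUCTION

Whether a causal direction can be read from observational data often depends on the noise. In a linear model it can, unless the noise is Gaussian [Shimizu et al., 2006]. When only some noise variables are Gaussian, the remaining ambiguity is known exactly [Hoyer et al., 2008].

The mixed additive noise model of Yao et al. [2025] makes it possible to ask the same question about nominal variables. It generates each of them as an argmax of utilities perturbed by noise with a general law. Their algorithm MERIT is designed to order the continuous variables and the *categorical blocks* that lie between them. To orient edges within a block, it relies on a prior constraint on those edges, such as a known intercept. The authors list this as a limitation.

Some additional structure is necessary, because an unrestricted argmax equation can produce any positive conditional probability table. We leave the effects of the block variables on each other unrestricted and assume that the variables preceding the block enter the utilities additively. The noise law then decides which edges can be oriented.

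**Related Work.** Zeng et al. [2022] and Li et al. [2022] studied mixed data with logistic or Gumbel noise. For general noise, Yao et al. [2025] gave an odds-ratio identity that any backward model must satisfy, and identified binary pairs with a known intercept and unequal margins. Other results assume modular additive noise [Peters et al., 2011], simple exogenous noise [Kocaoglu et al., 2017], or an ordinal regression on given or estimated level orders [Ni and Mallick, 2022, Ni, 2022]. Mishra and Mitra [2026] orient edges between ordinal and exponential-family variables at every parameter value, with known links. Janzing et al. [2009] observed that a logistic node with several parents can break Markov equivalence. Ni [2026] surveys the area.

Heterogeneity is another source of identification. Existing assumptions include sparse changes [Perry et al., 2022], independent changes [Huang et al., 2020, Guo et al., 2023], and unknown shifts of a linear system [Rothenhäusler et al., 2015]. Our setting is a categorical counterpart of the last. All mechanisms may change at once, and the changes may be dependent.

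In choice theory, McFadden [1974] and Yellott [1977] characterized Gumbel noise by the logit formula and by Luce's choice axiom; see also Strauss [1979]. Under those hypotheses, *every* utility shift has constant odds ratios. We assume this of just *one* shift. The symmetry of the odds ratio, and the resulting special role of the binary logistic link, are classical [Edwards, 1963, Kagan, 2001].

**Contributions.** To our knowledge, this is the first exact identifiability theory for argmax equations between nominal variables in which the noise laws are unknown. Specifically, we:

- Give a necessary and sufficient condition for a backward model, and find all independent noise laws that can meet it (Theorems 1 and 2).
- Determine the equivalence class of every model (Theorem 3).
- Show that for analytic models such as multinomial probit, a number of covariates independent of the block size generically suffices (Theorem 4).
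- Give an algorithm that estimates no noise law and needs finitely many contexts (Theorem 5).

## 2 BACKGROUND

**Preliminaries.** Adding a constant to all utilities does not change the argmax. We therefore regard utilities as elements of $V_K$, the space $\mathbb R^K$ modulo constant vectors, with $K\ge2$. A noise vector $N\in\mathbb R^K$ is *regular* if it has a density and its support is $\mathbb R^K$. Its coordinates may be dependent. Define

$$q_k(u)=P(u_k+N_k>u_l+N_l\ \text{ for all } l\ne k),\qquad \ell(u)=(\log q_k(u))_k\in V_K .$$

We call $q$ the *choice map*. For $k\neq l$, let $F_{kl}(t)=P(N_l-N_k<t)$ and $L_{kl}=\log\big(F_{kl}/(1-F_{kl})\big)$. Each $L_{kl}$ is an increasing homeomorphism of $\mathbb R$. We use three standard facts, whose proofs are recalled in Appendix A.1.

- **(F1)** $q$ is the gradient of a $C^1$ function $W$ on $\mathbb R^K$, and it is a homeomorphism from $V_K$ onto the open probability simplex. Hence $\ell$ is a homeomorphism of $V_K$ [Hotz and Miller, 1993, Norets and Takahashi, 2013].
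- **(F2)** Order the levels so that $u'_k-u_k$ is non-increasing. Then $\sum_{k\in I}q_k(u')\ge\sum_{k\in I}q_k(u)$ for every initial segment $I$ [Pakes and Porter, 2024].
- **(F3)** If the utilities outside a non-empty set $I$ tend to $-\infty$, then $q$ tends to the choice map of $(N_k)_{k\in I}$.

**Two Families of Laws.** A Gumbel variable with location $\mu$ and scale $\sigma$ has distribution function $\exp(-e^{-(x-\mu)/\sigma})$. Independent Gumbel coordinates with a common scale give $\ell(u)=(u+\mu)/\sigma$, where $\mu$ is the vector of locations.

A positive variable $T$ is *semi-Mittag-Leffler* with index $\alpha$ if, for some $\rho>1$ and all $\lambda>0$,

$$\mathbb E e^{-\lambda T}=\frac1{1+\psi(\lambda)},\qquad \psi(\rho\lambda)=\rho^\alpha\psi(\lambda) \tag{1}$$

[Jayakumar and Pillai, 1993]. The Mittag-Leffler law has $\psi(\lambda)=\lambda^\alpha$ [Pillai, 1990]. For $0<\alpha<1$, it is the law of $\xi^{1/\alpha}S$, where $\xi$ is standard exponential and $S$ is an independent positive stable variable with Laplace transform $e^{-\lambda^\alpha}$.

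## 3 SEPARABLE ARGMAX MODELS

Let $Y=(Y_1,\dots,Y_m)$ be a categorical block, where $Y_i$ has $K_i\ge 2$ levels. Let $Z$ collect the observed variables that precede it. We call a value of $Z$ a *context*. The sets $\mathbf{PA}_i$ and $\mathbf{CH}_i$ contain the parents and children of $i$ within the block. A *source* has no such parents, and a *sink* has no such children.

**Definition 1** (Separable argmax model). *The model consists of a DAG $\mathcal G$ on $\{1,\dots,m\}$ and equations*

$$Y_i:=\underset{1\le k\le K_i}{\arg\max}\ \big(g_{i,k}(Z)+b_{i,k}(Y_{\mathbf{PA}_i})+N_{i,k}\big). \tag{2}$$

*Here $Z,N_1,\dots,N_m$ are independent, each $N_i$ is regular, and $g_i$ is measurable. As a map into $V_{K_i}$, each $b_i$ depends on each of its arguments.*

The last requirement is causal minimality. Let $\mathbf 1$ denote a configuration with every variable at level 1. We normalize $b_i(\mathbf 1)=0$ by absorbing a constant into $g_i$. Two models are *equivalent* if they give the same conditional law of $Y$ given $Z$. The graph is *identifiable* if every equivalent model has the same graph. A competing model may use any $g_i$, $b_i$ and regular noise.

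We call $g(z)=(g_i(z))_i\in V:=\prod_iV_{K_i}$ the *offset* of context $z$. By (F1), a single context can have any positive law under any causal order. The offset must therefore vary.

**Assumption 1.** *In the true model, the support of $g(Z)$ is $V$.*

This holds if $g$ is linear and surjective and $Z$ has full support. One scalar covariate can also suffice. Suppose that $Z$ has support $\mathbb R$ and that the $g_{i,k}$ are independent stationary Gaussian processes with squared-exponential kernel. By ergodicity, the continuous path $g$ almost surely visits every ball in a countable base of $V$. Theorems 4 and 5 do not need Assumption 1.

**Definition 2** (Logit shift, logit edge). *A vector $a\in V_K$ is a logit shift of $N$ if $\ell(u+a)-\ell(u)$ does not depend on $u$. The logit shifts form a group $\Gamma(N)$. An edge $i\to j$ is a logit edge if $\mathbf{PA}_j=\{i\}$ and every value of $b_j$ lies in $\Gamma(N_j)$.*

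Thus a logit shift multiplies the odds between any two levels by a constant. We start with two variables. The proofs are in Appendix B.

**Theorem 1.** *Let $m=2$ with $Y_1\to Y_2$, and let Assumption 1 hold. An equivalent model with $Y_2\to Y_1$ exists if and only if $1\to2$ is a logit edge.*

The next theorem finds the independent noise laws that have a non-zero logit shift. It plays the role that the Darmois–Skitovich theorem plays for linear models, and it needs no smoothness or moment assumption.

**Theorem 2.** *Let $N$ be regular with $K\ge3$ independent coordinates. Exactly one of the following holds.*

1. *All coordinates are Gumbel with a common scale. Then $\Gamma(N)=V_K$.*
2. *For one level $k$, the other coordinates are Gumbel with a common scale $\sigma$, and $e^{-N_k/\sigma}$ is semi-Mittag-Leffler with index $\alpha\in(0,1)$. Then, with $\psi$ as in (1) and $e_k$ the $k$th unit vector,*
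$$\Gamma(N)=\{\tau e_k:\ \psi(e^{\tau/\sigma}\lambda)=e^{\alpha\tau/\sigma}\psi(\lambda)\text{ for all }\lambda>0\}.$$
3. *$\Gamma(N)=\{0\}$.*

*In particular, i.i.d. noise has a non-zero logit shift only if it is Gumbel.*

For binary variables and for dependent noise, we have the following criterion.

**Proposition 1.** *Let $N$ be regular, $a\in\Gamma(N)$ and $\tau=a_k-a_l\neq0$. Then $L_{kl}(t)=\kappa t+h(t)$, where $\kappa>0$ and $h$ is continuous and $\tau$-periodic. For $K=2$, this condition is also sufficient for $a\in\Gamma(N)$. Non-degenerate Gaussian noise has $\Gamma(N)=\{0\}$, for every $K$ and every covariance.*

### 3.1 Multivariate Identifiability

**Definition 3** (Logit tree). *The logit tree of a source consists of that source and all directed paths of logit edges that start there. A re-rooting of $\mathcal G$ chooses a root in each logit tree, directs that tree's edges away from it, and keeps all other edges.*

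The logit trees are disjoint, because the head of a logit edge has only one parent.

**Theorem 3.** *Under Assumption 1, a DAG is the graph of an equivalent model if and only if it is a re-rooting of $\mathcal G$. The number of such DAGs is the product of the numbers of nodes in the logit trees.*

The equivalent models that we construct introduce only i.i.d. Gumbel noise. The theorem therefore also holds within the classes of models with independent, or i.i.d., noise coordinates.

**Corollary 1.** *Let Assumption 1 hold. Whatever the noise, a node with at least two parents has the same parents in every equivalent model. The whole graph is identifiable if each node whose only parent is a source has either Gaussian noise, or at least three levels and i.i.d. non-Gumbel noise.*

For linear $g$, Assumption 1 requires $\sum_i(K_i-1)$ covariates. For analytic choice maps, we can replace it by a local condition in a dimension that does not grow with $m$.

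**Theorem 4.** *Fix $\mathcal G$, the $b_i$ and the noise laws. Suppose that there is no logit edge and that every $\ell_i$ is a real-analytic diffeomorphism. Both hold for Gaussian noise. Let $d\ge\max_iK_i$. There is a closed Lebesgue-null set $\mathcal E$ of pairs $(u,J)$, with $u\in V$ and $J:\mathbb R^d\to V$ linear, that has the following property.*

*If $Z\in\mathbb R^d$, if $g$ is $C^1$ near an interior point $z_0$ of the support of $Z$, and if $(g(z_0),Dg(z_0))\notin\mathcal E$, then $\mathcal G$ is identifiable.*

The competing models need not be analytic. Two covariates thus generically orient a binary probit block of any size, however small the open region on which they vary. One covariate does not suffice for this conclusion (Remark 1 in Appendix B.4).

## 4 LEARNING ALGORITHM

Like RESIT [Peters et al., 2014] and MERIT, our algorithm repeatedly removes a sink. Categorical variables have no residuals to test, so we use (F2), the monotonicity that also underlies the counterfactual rules of Yao et al. [2025, Appendix C]. A change of context must move a sink in the same direction in every stratum of the other variables.

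Let $\mathcal Q$ be a family of positive laws of $Y$, and let $i\in A\subseteq\{1,\dots,m\}$. The *blanket* $B$ of $i$ in $A$ is the set of $j\in A\setminus\{i\}$ on which $P(Y_i\mid Y_{A\setminus\{i\}})$ depends for some $P\in\mathcal Q$. We use two tests.

- **(T1)** For all $P,P'\in\mathcal Q$, there is an ordering of the levels of $Y_i$ such that, for every initial segment $I$ and every $y$,
$$P'(Y_i\in I\mid Y_{A\setminus\{i\}}=y)\ \ge\ P(Y_i\in I\mid Y_{A\setminus\{i\}}=y).$$
- **(T2)** If $|B|\ge2$, no $j\in B$ satisfies $Y_j\perp\!\!\!\perp Y_{B\setminus\{j\}}\mid Y_i$ under all $P\in\mathcal Q$.

**Algorithm 1** Orienting a categorical block

```
1: Input: the laws Q of Y in the observed contexts.
2: A := {1, ..., m}
3: while A is not empty do
4:     Choose any i in A that passes (T1) and (T2) in A.
5:     PA(i) := the blanket of i in A;  A := A \ {i}
6: end while
7: Output: PA(1), ..., PA(m).
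```

**Theoretical Guarantees.** The algorithm examines $O(m^2)$ candidate nodes. Finitely many contexts suffice, and they need not be finely tuned.

**Theorem 5.** *Fix $\mathcal G$, the $b_i$ and the noise laws. There are non-empty open sets $O_1,\dots,O_r\subset V$ such that the following hold whenever the offsets of the observed contexts meet all of them.*

1. *Every run of Algorithm 1 returns a re-rooting of $\mathcal G$.*
2. *If there is no logit edge, every separable argmax model that reproduces the laws in these contexts has graph $\mathcal G$.*

*Under Assumption 1, $n$ independently drawn contexts meet this requirement with probability at least $1-r(1-\pi)^n$, where $\pi=\min_sP(g(Z)\in O_s)>0$.*

## 5 EXAMPLES

**Two Contexts.** Let $Y_1\to Y_2$ be binary, with $P(Y_2=2\mid Y_1=k,Z=z)=\Phi(t_z+k-1)$, where $\Phi$ is the standard normal distribution function. Table 1 shows the backward conditionals. One rises and the other falls, so $Y_1$ fails (T1). These two contexts exclude every backward model, whatever its noise.

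Table 1: Backward conditionals of a probit edge, rounded to three decimals.

| Context | $P(Y_1=2)$ | $t_z$ | $P(Y_1=2\mid Y_2=1)$ | $P(Y_1=2\mid Y_2=2)$ |
|---|---|---|---|---|
| 1 | 0.5 | −3 | 0.495 | 0.944 |
| 2 | 0.8 | −0.5 | 0.641 | 0.900 |

**The Second Exceptional Family.** Give two levels standard Gumbel noise. Give the third the noise $-\log T$, with $T$ Mittag-Leffler of index $\alpha<1$. Then

$$q_3(u)=\frac{e^{\alpha u_3}}{e^{\alpha u_3}+(e^{u_1}+e^{u_2})^\alpha},\qquad \frac{q_1(u)}{q_2(u)}=e^{u_1-u_2}.$$

This is a nested logit model, whose connection with stable laws is known [Cardell, 1997]. In the setting of Theorem 1, an edge into this variable is reversible exactly when the cause leaves $u_1-u_2$ unchanged.

**Class Sizes.** Let $m\ge2$, and let Assumption 1 hold. The Markov equivalence class of a directed chain has $m$ members, and that of a complete DAG has $m!$. With i.i.d. Gumbel noise, Theorem 3 leaves $m$ and $2$ graphs, respectively. With Gaussian noise, it leaves one in both cases.

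## 6 CONCLUSION

In separable argmax models, Gumbel noise plays the role that Gaussian noise plays in linear models. With independent noise and at least three levels, the only other exception is the semi-Mittag-Leffler family. Under Assumption 1, even exceptional noise leaves only the roots of the logit trees undetermined.

**Limitations:** We assume that $Z$ is known to precede the block and has no interaction with the block variables in (2). Assumption 1 is strong, and Theorem 4 removes it at the cost of analyticity and genericity. The constants in Theorem 5 depend on the model, and the tests use tables whose size is exponential in $m$. Our guarantees concern population laws. We have not studied finite-sample performance.

# Supplementary Materials

## A PRELIMINARIES

Appendices A, B.1 and B.2 concern a single regular noise vector, so their subscripts $k,l$ denote levels.

### A.1 Standard Facts on Choice Maps

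Ties have probability zero. If $k\in I$ wins at $u$, and $I$ is an initial segment as in (F2), then $k$ still beats every $l\notin I$ at $u'$. This proves (F2). Bounded convergence gives (F3) and the continuity of $q$.

For (F1), let $W(u)=\mathbb E[\max_k(u_k+N_k)-\max_kN_k]$. This function is finite and convex, and $\nabla W=q$ by bounded convergence.

If $u'-u$ is non-constant, let $I$ be the set on which it is largest. The event that a level in $I$ wins at $u'$ contains the corresponding event at $u$, and their difference contains a non-empty open set of noise values. Hence $q(u')\ne q(u)$.

Let $p$ be a positive probability vector. For non-constant $u$, we have $W(tu)/t\to\max_ku_k>\langle p,u\rangle$ as $t\to\infty$. The convex function $W(u)-\langle p,u\rangle$ on $V_K$ therefore attains a minimum, at which $q(u)=p$. So $q$ is a continuous bijection, and its inverse is continuous by invariance of domain.

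### A.2 Two Lemmas on Utility Shifts

**Lemma 1.** *Let $b,t,t'\in V_K$ and $S(w)=\ell(\ell^{-1}(w)+b)$. If $S(w+t)=S(w)+t'$ for all $w$, then $t=t'$.*

*Proof.* Fix $k\ne l$, write $\Delta w=w_k-w_l$, and put $\chi(x)=L_{kl}(L_{kl}^{-1}(x)+\Delta b)$. Take any sequence $w^n$ with $\Delta w^n=x$ and $w^n_j-w^n_l\to-\infty$ for all $j\ne k,l$. We claim that $\Delta S(w^n)\to\chi(x)$.

Let $u^n=\ell^{-1}(w^n)$, normalized to have largest coordinate 0. For $j\neq k,l$, we have $q_j(u^n)\to0$. Since $u^n_j\ge-c$ implies
$$q_j(u^n)\ge P\big(N_j-c>\max_{h\ne j}N_h\big)>0,$$
we get $u^n_j\to-\infty$. Thus the probability that a level other than $k,l$ wins tends to zero, both at $u^n$ and at $u^n+b$. At any $u$, that probability bounds $|q_k(u)-F_{kl}(\Delta u)|$. It follows first that $\Delta u^n\to L_{kl}^{-1}(x)$, and then that $\Delta\ell(u^n+b)\to\chi(x)$.

Applying the claim to $w^n$ and $w^n+t$ gives $\chi(x+\Delta t)=\chi(x)+\Delta t'$ for all $x$. Hence, for every integer $n$,
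$$\chi(n\Delta t)-n\Delta t=\chi(0)+n(\Delta t'-\Delta t).$$
The left side always has the sign of $\Delta b$, and it vanishes if $\Delta b=0$. So $\Delta t'=\Delta t$. The pair $k,l$ was arbitrary. □

**Lemma 2.** *Let $b(r,s)\in V_K$, where $r$ and $s$ range over finite sets. Suppose that for all $k,r,r',s,s'$, the ratio*
$$\frac{q_k(u+b(r,s))\,q_k(u+b(r',s'))}{q_k(u+b(r,s'))\,q_k(u+b(r',s))}$$
*does not depend on $u$. Then $b$ is a function of $r$ alone or of $s$ alone.*

*Proof.* Letting $u_k\to\infty$ shows that the ratio is 1. Fix $k\ne l$, set $u_k=u_l$, and send the other utilities to $-\infty$. By (F3), the matrices with entries
$$R_{rs}=F_{kl}\big(b_k(r,s)-b_l(r,s)\big)\qquad\text{and}\qquad 1-R_{rs}$$
both have rank one. Write $R_{rs}=\beta_r\gamma_s$. The $2\times2$ minors of the second matrix are $-(\beta_r-\beta_{r'})(\gamma_s-\gamma_{s'})$, so $\beta$ or $\gamma$ is constant. Thus each $b_k-b_l$ depends on at most one argument.

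If $b_k-b_1$ were a non-constant function of $r$, and $b_l-b_1$ a non-constant function of $s$, then $b_k-b_l$ would depend on both. Hence all the differences are functions of the same argument. □

## B PROOFS

### B.1 Proposition 1

*Proof.* Write $\ell(u+a)=\ell(u)+c$. By (F3), this identity passes to every subvector of $N$. For the pair $k,l$, it reads
$$L_{kl}(t+a_k-a_l)=L_{kl}(t)+c_k-c_l. \tag{3}$$
As $L_{kl}$ is strictly increasing, $c_k-c_l$ has the same sign as $a_k-a_l$, including the case of zero. Take $\kappa=(c_k-c_l)/\tau$. For $K=2$, Equation (3) is the definition of a logit shift, which gives the converse. For Gaussian noise, every $L_{kl}$ grows quadratically, so there is no non-zero logit shift. □

### B.2 Theorem 2

*Proof.* Suppose that $\ell(u+a)=\ell(u)+c$ with $a\ne0$. We show that case 1 or case 2 holds. Recall that the identity passes to subvectors, and that $a$ and $c$ order the levels in the same way.

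**Step 1: exponential moments.** Every $k$ has some $l$ with $a_l\ne a_k$. By Proposition 1, $\mathbb Ee^{\varepsilon|N_l-N_k|}<\infty$ for some $\varepsilon>0$. Independence and Fubini's theorem give $\mathbb Ee^{\varepsilon|N_k|}<\infty$. The characteristic function of $N_k$ is therefore analytic in a strip, and its real zeros are isolated.

**Step 2: an irrelevant third level.** Take three levels, relabelled $1,2,3$, with $a_1\ge a_2>a_3$. Let $q$ and $W$ refer to $(N_1,N_2,N_3)$. We show that $q_1/q_2$ does not depend on $u_3$.

Put $\theta_k=e^{c_k-c_1}$, so that $1=\theta_1\ge\theta_2>\theta_3$. Iterating the shift gives
$$q_k(u+na)=\frac{\theta_k^nq_k(u)}{D_n(u)},\qquad D_n=q_1+\theta_2^nq_2+\theta_3^nq_3 .$$
Hence $W_n(u)=\theta_2^{-n}W(u+na)$ satisfies
$$\partial_2W_n=\frac{q_2}{D_n}\to h,\qquad \partial_3W_n=\Big(\frac{\theta_3}{\theta_2}\Big)^n\frac{q_3}{D_n}\to0,$$
uniformly on compact sets. Here $h=q_2/q_1$ if $\theta_2<1$, and $h=q_2/(q_1+q_2)$ if $\theta_2=1$.

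The gradient of $W_n$ integrates to zero around every rectangle in the $(u_2,u_3)$ plane. In the limit,
$$\int_x^{x'}h(u_1,t,u_3)\,dt=\int_x^{x'}h(u_1,t,u_3')\,dt$$
for all $x,x',u_1,u_3,u_3'$. By continuity, $h$ does not depend on $u_3$, and neither does $q_1/q_2$. By (F3), $q_1=r(u_1-u_2)\,q_2$, where $r=e^{L_{12}}$.

**Step 3: $N_1$ and $N_2$ are Gumbel with a common scale.** This step follows the pattern of the classical characterizations [Yellott, 1977, Strauss, 1979]. Set $u_1=t$ and $u_2=0$. For $k=1,2$, let $\nu_k$ be the law of $\max(t+N_1,N_2)$ restricted to the event that level $k$ attains this maximum. Then
$$q_k(u)=\int P(x-N_3>u_3)\,\nu_k(dx).$$
By Step 2, the convolution of $\nu_1-r(t)\nu_2$ with the law of $-N_3$ is zero. By Step 1, the Fourier transform of $\nu_1-r(t)\nu_2$ vanishes on a dense set. So $\nu_1=r(t)\nu_2$.

Let $f_k$ and $F_k$ be the density and distribution function of $N_k$. We have shown that
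$$f_1(x-t)F_2(x)=r(t)f_2(x)F_1(x-t)$$
for almost every $x$. Divide by $F_1(x-t)F_2(x)$ and integrate from $x$ to $\infty$. With $\Lambda_k=-\log F_k\in(0,\infty)$, this gives
$$\Lambda_1(x-t)=r(t)\Lambda_2(x)\qquad\text{for all }x,t.$$
Thus $\Lambda_1=r(0)\Lambda_2$, and the increments of the continuous, strictly decreasing function $\log\Lambda_2$ do not depend on their starting point. So $\log\Lambda_1$ and $\log\Lambda_2$ are affine with a common negative slope, as claimed.

Since $-a$ is also a logit shift, the same conclusion holds when $a_1\le a_2<a_3$.

**Step 4: the remaining levels.** Suppose that $a$ takes at least three values. By Step 3, the levels at which $a$ is not minimal are Gumbel with a common scale. So are the levels at which it is not maximal. These two sets overlap and cover all levels, so case 1 holds.

Otherwise, $a$ splits the levels into two classes $A$ and $B$, where we may assume $|A|\ge2$. Normalize $a=0$ on $A$ and $a=\tau\neq0$ on $B$. By Step 3, the coordinates in $A$ are Gumbel with a common scale $\sigma$ and locations $\mu_l$. If $|B|\ge2$, the coordinates in $B$ are also Gumbel, with some scale.

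Fix $k\in B$ and $l\in A$. Let $T=e^{-N_k/\sigma}$ and $\psi(\lambda)=1/\mathbb Ee^{-\lambda T}-1$. Conditioning on $N_k$ gives
$$F_{kl}(t)=\mathbb E\exp\big(-e^{(\mu_l-t)/\sigma}\,T\big),\qquad L_{kl}(t)=-\log\psi\big(e^{(\mu_l-t)/\sigma}\big).$$
Equation (3) becomes
$$\psi(e^{\tau/\sigma}\lambda)=e^{\alpha\tau/\sigma}\psi(\lambda),\qquad \alpha=\sigma(c_k-c_l)/\tau>0. \tag{4}$$
Hence $\psi(\lambda)=\lambda^\alpha\omega(\log\lambda)$, with $\omega$ positive, continuous and periodic. On the other hand, $\psi(\lambda)/\lambda\to\mathbb ET\in(0,\infty]$ as $\lambda\to0$. This excludes $\alpha>1$ and leaves two possibilities.

- If $\alpha=1$, then $\omega$ has a limit and is therefore constant. So $T$ is exponential, and $N_k$ is Gumbel with scale $\sigma$. If this happens for all $k\in B$, case 1 holds.
- If $\alpha<1$, then $\mathbb ET=\infty$. A Gumbel variable of any scale has $\mathbb Ee^{-N_k/\sigma}<\infty$, so $N_k$ is not Gumbel. Hence $B=\{k\}$, case 2 holds, and $a=\tau e_k$ satisfies (4).

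**Step 5: the groups.** In case 1, $\ell$ is affine, so $\Gamma(N)=V_K$.

In case 2, put $\lambda=\sum_{l\ne k}e^{(u_l+\mu_l-u_k)/\sigma}$. The maximum over the Gumbel levels is Gumbel and is independent of the level that attains it. Therefore
$$q_k(u)=\frac1{1+\psi(\lambda)},\qquad \frac{q_l(u)}{q_k(u)}=\psi(\lambda)\,\frac{e^{(u_l+\mu_l)/\sigma}}{\sum_{j\ne k}e^{(u_j+\mu_j)/\sigma}} .$$
So $\tau e_k$ is a logit shift whenever $\psi(e^{\tau/\sigma}\lambda)=e^{\alpha\tau/\sigma}\psi(\lambda)$ for all $\lambda$. By (1), some $\tau\ne0$ qualifies. Step 4 shows that there are no other logit shifts, because $k$ is the only non-Gumbel level and the growth of $\psi$ determines $\alpha$. The three cases are therefore also mutually exclusive. □

### B.3 Theorems 1 and 3, and Corollary 1

From now on, $i$ and $j$ denote nodes. We write $b_i(y)$ for $b_i(y_{\mathbf{PA}_i})$. For $u\in V$, define
$$P_u(y)=\prod_iq_{i,y_i}(u_i+b_i(y)),\qquad \mathcal P=\{P_u:u\in V\}.$$
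We call $\mathcal P$ the *family* of the model. The law of $Y$ in context $z$ is $P_{g(z)}$. A set of nodes is *ancestral* if it contains the parents of its members. The margins of $\mathcal P$ on such a set form the family of the model restricted to it.

For a configuration $y$ of the nodes other than $i$, let $C_i(y;u)=\log P_u(Y_i=\cdot\mid y)\in V_{K_i}$. The factorization gives
$$C_i(y;u)=\ell_i(u_i+b_i(y))+\sum_{j\in\mathbf{CH}_i}\phi_{ij}(y;u_j), \tag{5}$$
where
$$\phi_{ij}(y;u_j)=\big(\log q_{j,y_j}(u_j+b_j(k,y))\big)_{k=1}^{K_i}\in V_{K_i},$$
and $b_j(k,y)$ is evaluated at $Y_i=k$.

**Lemma 3.** *Under Assumption 1, every equivalent model has family $\mathcal P$. Conversely, any model with family $\mathcal P$ becomes equivalent for a suitable choice of its $g$.*

*Proof.* For a positive law $P$, let $v(P)=(\log P(Y_i=\cdot\mid \mathbf 1))_i\in V$. By (5) and (F1), the equation $v(P_u)=w$ can be solved uniquely and continuously for $u$, by treating children before parents. So $H(u)=v(P_u)$ is a homeomorphism of $V$.

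Mark the objects of a second model with primes. Then $P_u\in\mathcal P'$ if and only if $P_u=P'_{H'^{-1}(H(u))}$, which is a closed condition on $u$. If the models are equivalent, this condition holds at $g(Z)$ almost surely, and hence everywhere. Thus $\mathcal P\subseteq\mathcal P'$. Since $v$ maps both families bijectively onto $V$, they are equal.

For the converse, take $g'=H'^{-1}\circ H\circ g$. □

**Lemma 4.** *Let $i$ be a source and $i\to j$ a logit edge. The equations of $i$ and $j$ can be replaced so that $j$ is a source, $j\to i$ is a logit edge, and the family is unchanged.*

*Proof.* Write $\ell_j(u_j+b_j(k))=\ell_j(u_j)+(c_{kx})_x$, choosing representatives with $c_{1x}=c_{k1}=0$. The matrix $c$ is non-zero, since $b_j$ is non-constant and $\ell_j$ is injective. We have
$$P_u(Y_i=k,Y_j=x)\propto\exp(\gamma_k+\beta_x+c_{kx}), \tag{6}$$
where $\beta=\ell_j(u_j)$ and $\gamma_k=\ell_i(u_i)_k-\log\sum_xe^{\beta_x+c_{kx}}$. By (F1), $(\gamma,\beta)$ ranges over all of $V_{K_i}\times V_{K_j}$.

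Now give both nodes i.i.d. standard Gumbel noise, make $j$ a source, and let $b_i'(x)=(c_{kx})_k$. This is a non-constant map into $V_{K_i}$. The same computation shows that the laws of the new pair are again exactly the laws (6). The other factors of $P_u$ are unchanged, and their offsets vary separately. □

We call this operation a *reversal*. It moves the root of one logit tree to a neighbor. It preserves the undirected logit trees and all other edges. The graphs reachable by reversals are therefore exactly the re-rootings.

Next we analyze the tests for $\mathcal Q=\mathcal P$ and $A=\{1,\dots,m\}$. Say that $i$ has the *index property* if $C_i(\mathbf 1;u)=C_i(\mathbf 1;u')$ implies $C_i(y;u)=C_i(y;u')$ for all $y$.

**Lemma 5.** *If $i$ passes (T1), it has the index property. If $i$ has the index property, every edge out of $i$ is a logit edge.*

*Proof.* Write $p(y;u)=P_u(Y_i=\cdot\mid y)$. Suppose that $p(\mathbf 1;u)=p(\mathbf 1;u')$. Fix $y$ and let $\delta=p(y;u')-p(y;u)$. By (5) and (F1), for small $\varepsilon>0$ we can modify the component $u_i'$ to obtain $u^\varepsilon$ with
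$$p(\mathbf 1;u^\varepsilon)=p(\mathbf 1;u)-\varepsilon\delta,\qquad u^\varepsilon\to u'\ \text{ as }\varepsilon\to0 .$$
Apply (T1) to $P_u$ and $P_{u^\varepsilon}$. One ordering works along a sequence $\varepsilon\to0$. In that ordering, stratum $\mathbf 1$ shows that all initial sums of $\delta$ are non-positive. Stratum $y$ shows, in the limit, that they are non-negative. So $\delta=0$, which is the index property.

Now assume the index property. Fix a child $j$ and two values $u_j,u_j'$. Let
$$t(y)=\phi_{ij}(y;u_j')-\phi_{ij}(y;u_j),\qquad S_y(w)=\ell_i(\ell_i^{-1}(w)+b_i(y)).$$
For $w\in V_{K_i}$, consider two offsets that agree outside $\{i,j\}$ and whose components at $(i,j)$ are
$$\big(\ell_i^{-1}(w+t(\mathbf 1)),\,u_j\big)\qquad\text{and}\qquad\big(\ell_i^{-1}(w),\,u_j'\big).$$
By (5), they give the same value of $C_i$ at $\mathbf 1$, and hence at every $y$. This says that $S_y(w+t(\mathbf 1))=S_y(w)+t(y)$ for all $w$. Lemma 1 yields $t(y)=t(\mathbf 1)$.

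Fix levels $k,k'$ of $Y_i$. For a level $x$ of $Y_j$ and a configuration $s$ of the other parents of $j$, put
$$R(u_j;x,s)=\frac{q_{j,x}(u_j+b_j(k,s))}{q_{j,x}(u_j+b_j(k',s))}.$$
We have shown that $R(u_j';x,s)/R(u_j;x,s)$ does not depend on $(x,s)$. Equivalently, $R(u_j;x,s)/R(u_j;x',s')$ does not depend on $u_j$.

Taking $x=x'$, Lemma 2 shows that $b_j$ is a function of $k$ alone or of $s$ alone. By minimality, $\mathbf{PA}_j=\{i\}$. Taking $k'=1$ and arbitrary $x,x'$ now gives $b_j(k)\in\Gamma(N_j)$. □

**Lemma 6.** *A sink passes both tests, and its blanket is its parent set. Any other node that passes both tests is a source with exactly one child, to which it is joined by a logit edge.*

*Proof.* Let $i$ be a sink. Then $P_u(Y_i=\cdot\mid y)=q_i(u_i+b_i(y))$. So (T1) follows from (F2), and $B=\mathbf{PA}_i$ follows from (F1) and minimality.

Suppose that (T2) fails at $j\in B$. For each level $x$, the array $P_u(y_B)\,q_{i,x}(u_i+b_i(y_B))$ then has rank one as a matrix indexed by $(y_j,y_{B\setminus\{j\}})$. Its first factor does not involve $u_i$, so Lemma 2 applies. Hence $b_i$ ignores either $y_j$ or $y_{B\setminus\{j\}}$, contrary to minimality.

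Now let $i$ pass both tests and have a child $j$. By Lemma 5, all edges out of $i$ are logit edges. In particular, its children have no other parents, so the terms of (5) involve disjoint sets of coordinates of $y$. The first term depends on every parent of $i$. For each child $h$, the term $\phi_{ih}$ depends on $y_h$, since otherwise $\ell_h(u_h+b_h(k))$ would be constant in $k$. Thus $B=\mathbf{PA}_i\cup\mathbf{CH}_i$.

No member of $B\setminus\{j\}$ is a descendant of $j$, and $\mathbf{PA}_j=\{i\}$. The local Markov property gives $Y_j\perp\!\!\!\perp Y_{B\setminus\{j\}}\mid Y_i$ under every $P_u$. So (T2) forces $B=\{j\}$. □

**Lemma 7.** *Every run of Algorithm 1 on $\mathcal P$ returns a re-rooting of $\mathcal G$, and some run returns $\mathcal G$.*

*Proof.* We maintain a model obtained from the original one by reversals. In it, the current set $A$ is ancestral and every removed node has its recorded parents.

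Apply Lemma 6 to its restriction to $A$. Some node passes, because the restriction has a sink. If the chosen node $i$ is not a sink there, it is a source with a single child $j$ in $A$, and $i\to j$ is a logit edge. Since $A$ is ancestral, $i$ is a source and $i\to j$ a logit edge in the whole model. Reverse this edge. The family and the equations of the removed nodes do not change.

In either case, $i$ is now a sink of the restriction, and its blanket is its parent set. Removing it preserves the invariant. A run that always chooses a sink of the restriction of $\mathcal G$ needs no reversal and returns $\mathcal G$. □

*Proof of Theorem 3.* By Lemmas 3 and 4, every re-rooting is the graph of an equivalent model. Conversely, let an equivalent model have graph $\mathcal G'$. By Lemma 3, its family is $\mathcal P$. Lemma 7, applied to that model, shows that some run on $\mathcal P$ returns $\mathcal G'$. Applied to the true model, it shows that this output is a re-rooting of $\mathcal G$. Different choices of roots give different graphs, which proves the count. □

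Theorem 1 is the case $m=2$. For Corollary 1, a node with two or more parents lies in no logit tree. Under the stated noise conditions, Theorem 2 and Proposition 1 show that every logit tree is a single node.

### B.4 Theorem 4

*Proof.* Let $A$ be ancestral, and let $i\in A$ have a child in $A$. Let $C(u)=(C_i(y;u))_y$, computed in the model restricted to $A$. This map is analytic.

We claim that $DC$ has rank at least $K_i$ somewhere. By (5), the map $u\mapsto(C_i(\mathbf 1;u),(u_j)_{j\ne i})$ is a diffeomorphism of $V$. In these coordinates, one component of $C$ is the projection onto the first factor, which has dimension $K_i-1$. If $DC$ had rank at most $K_i-1$ everywhere, all derivatives of $C$ in the remaining coordinates would vanish. Then $i$ would have the index property, and Lemma 5 would produce a logit edge. This proves the claim.

As $d\ge K_i$, the sum of the squared $K_i\times K_i$ minors of $DC(u)J$ is a non-zero analytic function of $(u,J)$. Its zero set is closed and null. Let $\mathcal E$ be the union of these sets over the finitely many pairs $(A,i)$.

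Suppose that $(g(z_0),Dg(z_0))\notin\mathcal E$, and consider an equivalent model with graph $\mathcal G'$. Let $A$ be ancestral in both graphs, starting with the set of all nodes. Let $i$ be a sink of $\mathcal G'$ restricted to $A$. Then, for all $y$,
$$C_i(y;g(z))=\ell_i'\Big(\ell_i'^{-1}\big(C_i(\mathbf 1;g(z))\big)+b_i'(y)\Big). \tag{7}$$
This holds for almost every context. By continuity, it holds throughout a neighborhood of $z_0$.

If $i$ had a child in $A$ under $\mathcal G$, then $C\circ g$ would have rank at least $K_i$ at $z_0$. It would be injective on a small $K_i$-dimensional disc through $z_0$. By (7), $z\mapsto C_i(\mathbf 1;g(z))$ would then map that disc continuously and injectively into a space of dimension $K_i-1$. This contradicts invariance of domain.

So $i$ is a sink of both restrictions. In both, its parents are the variables on which its conditional law depends. Delete $i$ and repeat to obtain $\mathcal G'=\mathcal G$.

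Finally, consider Gaussian noise. Each choice probability is the integral of a translated Gaussian density over a fixed cone, so it is analytic. The Jacobian of $q$ is symmetric and has zero row sums. Its $(k,l)$ entry is negative for $k\ne l$, because the density is positive where these two levels tie for the lead. It is therefore the Laplacian of a connected weighted graph, and its kernel consists of the constants. With (F1), this makes $\ell$ an analytic diffeomorphism. Proposition 1 excludes logit edges. □

**Remark 1.** *The conclusion fails for a binary probit pair $Y_1\to Y_2$ with $d=1$.* Let $g(z)=u+Jz$. The two functions $z\mapsto P(Y_1=2\mid Y_2=y,Z=z)$ differ at $z=0$. By (5), both have positive derivative there for a non-empty open set of $(u,J)$: it suffices that $z$ raises the utility of $Y_1=2$ fast enough.

On a sufficiently short interval around 0, the two functions are strictly increasing and have disjoint ranges. Call them $p<p'$, and let $Z$ be uniform on that interval. There is a distribution function $F$ with positive density such that $F(z)=p(z)$ and $F(z+1)=p'(z)$ on the interval. Regular noise with $F_{21}=F$ then gives a separable equation for $Y_1$ with parent $Y_2$. By (F1), a source equation reproduces the law of $Y_2$ given $Z$. This is a backward model.

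### B.5 Theorem 5

*Proof.* The behavior of Algorithm 1 is determined by finitely many statements about $\mathcal Q$. These are (T1) for each pair $(A,i)$, and the statements that a given conditional independence holds under every law in $\mathcal Q$.

For $\mathcal Q=\mathcal P$, each statement says that a closed condition holds for all $u\in V$, or for all $(u,u')\in V^2$. For (T1), closedness holds because there are finitely many orderings. For each false statement, choose a non-empty open set, or a product of two such sets, on which the condition fails. Let $O_1,\dots,O_r$ list $V$ and all the chosen open subsets of $V$.

If the observed offsets meet all these sets, every statement has the same truth value for $\mathcal Q$ as for $\mathcal P$. Part 1 follows from Lemma 7.

For part 2, let a model with graph $\mathcal G'$ reproduce the observed laws. Let $A$ be ancestral in both graphs, starting with the set of all nodes. A sink $i$ of $\mathcal G'$ restricted to $A$ passes (T1) for $\mathcal Q$ by (F2), and hence also for $\mathcal P$. There is no logit edge, so Lemma 5 shows that $i$ has no child in $A$ under $\mathcal G$. In both graphs, its parents are the variables on which $P(Y_i\mid Y_{A\setminus\{i\}})$ depends in any one context. Deleting $i$ and repeating gives $\mathcal G'=\mathcal G$.

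The probability estimate is a union bound over $O_1,\dots,O_r$. □
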